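\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mv}[1]{\langle #1\rangle}
\DeclareMathOperator{\erf}{erf}
\theoremstyle{plain}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{One more neuron, one more pattern: a short route to the pressure of Minimal Dense Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alemanno, Centonze and Fachechi introduced the \emph{minimal dense associative memory}, a network of $N$ neurons that stores $K=\alpha N$ patterns buried in a noise of order $\sqrt N$. They computed its quenched pressure under the replica symmetric ansatz, by the replica trick and by Guerra's interpolation.
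\newline
We prove their formula from the ansatz alone, with neither technique. The pressure is the gain from one more neuron plus $\alpha$ times the gain from one more pattern, and both gains follow from the law of large numbers. The self-consistency equations are consequences of the ansatz as well.
\newline
The original computation discards the noise carried by the retrieved pattern. We show that this term is extensive, so the formula describes a network whose retrieved pattern is clean. The same proof gives the pressure when the term is kept, and the zero-temperature critical load then moves from about $0.65$ to about $0.49$.
\end{abstract}

\section{Introduction}

Dense associative memories \cite{KH} couple their neurons in groups of $P>2$ and can store on the order of $N^{P-1}$ patterns \cite{BV}. At a much lower load they tolerate patterns whose noise diverges with $N$ \cite{sej,AdM}. Alemanno, Centonze and Fachechi \cite{ACF} studied this effect in a network with $P=4$, the \emph{Minimal Dense Associative Memory} (MDAM). Their main result, \cite[Proposition 1]{ACF}, is its replica symmetric (RS) pressure, from which they obtain the phase diagram.
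\newline
The derivations we know, for this network and its close relatives, are of two kinds. The replica trick needs conjugate variables, a saddle point and an unproved continuation to zero replicas. Guerra's interpolation \cite{ACF,sej}, also in its transport-equation form \cite{AABF}, introduces a family of auxiliary networks, differentiates along it and tunes four fields to cancel the unknown terms. It has to assume replica symmetry for the whole family.
\newline
Here we assume the ansatz only at the given load and temperature, and let the network grow. The formula then comes from three applications of one elementary lemma, with no derivative, no integration by parts and no parameter to tune. The whole proof is Section \ref{sec:cavity}. As in \cite{ACF}, the ansatz is a hypothesis, and we do not determine where it holds.
\newline
The method is the cavity method \cite{MPV,Mezard}, and its ideas are classical. The closest earlier result is that of Pastur, Shcherbina and Tirozzi \cite{PST}, who derived the RS equations of the Hopfield model from the self-averaging of the overlap (see also \cite{Tal}, and \cite{ABBFP} for a conditional result by interpolation). Our neuron step is a form of the Aizenman--Sims--Starr scheme \cite{ASS}, which was applied to non-convex models in \cite{CM}. Lemma \ref{lem:cavity} is the RS case of the standard fact that cavity averages depend continuously on the overlaps \cite{Pan}. The gain from an extra pattern is bounded by a related convexity argument in \cite[Lemma 6.4]{Hop}. That paper and \cite{CCM} solve pairwise models with no ansatz, by much heavier means. Our contribution is a short, self-contained argument for the MDAM, together with the correction in Section \ref{sec:noisy}.

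\section{Minimal Dense Associative Memory}

\begin{Definition}
The cost function of the MDAM is
\begin{equation}\label{H}
H(\sigma)=-\frac1{2N^3}\sum_{\mu=1}^K\Big(\sum_{i,j=1}^N\eta^\mu_{ij}\sigma_i\sigma_j\Big)^2,\qquad
\eta^\mu_{ij}=\frac{\xi^\mu_i\xi^\mu_j+\sqrt K\,J^\mu_{ij}}{\sqrt{1+\alpha}},
\end{equation}
where $\sigma\in\{\pm1\}^N$ and $K/N\to\alpha>0$. The $\xi^\mu_i$ are symmetric signs and the $J^\mu_{ij}$ are standard Gaussians, all independent.\footnote{Only the symmetric part of $J^\mu$ enters $H$. Taking $N^2$ independent entries gives the normalization used in the computations of \cite{ACF}.}
\end{Definition}

We fix the inverse temperature $\beta>0$ and set
\[
b=\frac\beta{1+\alpha},\qquad \lambda=\alpha b,\qquad
m_\mu=\frac1N\sum_i\xi_i^\mu\sigma_i,\qquad g_\mu=\frac1N\sum_{i,j}J^\mu_{ij}\sigma_i\sigma_j,
\]
so that
\begin{equation}\label{squares}
-\beta H=\frac12\sum_{\mu=1}^K\Big(\sqrt{bN}\,m_\mu^2+\sqrt{bK/N}\,g_\mu\Big)^2 .
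\end{equation}
To study the retrieval of $\xi^1$, both derivations in \cite{ACF} discard $m_2,\dots,m_K$ and $g_1$, and write $\alpha$ for $K/N$. The quantity they compute is therefore the following one, where $Dx$, $Dy$, $Dz$ always denote standard Gaussian measures.

\begin{Definition}
Let $Y_1=\sqrt{bN}\,m_1^2$ and $Y_\mu=\sqrt\lambda\,g_\mu$ for $2\le\mu\le K$. The pure-state partition function and quenched pressure are
\begin{equation}\label{Z}
Z_{N,K}=\sum_\sigma e^{|Y(\sigma)|^2/2}=\sum_\sigma\int_{\mathbb R^K}Dz\;e^{z\cdot Y(\sigma)},\qquad
F_{N,K}=\E\ln Z_{N,K},\qquad A=\lim_{N\to\infty}\frac{F_{N,K}}N .
\end{equation}
\end{Definition}

\begin{Remark}
Discarding $m_2,\dots,m_K$ does not change the pressure of a pure state, but discarding $g_1$ does. Both facts are proved in Appendix \ref{app:red}. We restore $g_1$ in Section \ref{sec:noisy}.
\end{Remark}

We write $\mv{\cdot}=\mv{\cdot}_{N,K}$ for the Boltzmann average over independent copies (replicas) $(\sigma^{(k)},z^{(k)})$ of the two layers in \eqref{Z}. Their overlaps are
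\[
q_{kl}=\frac1N\sum_{i=1}^N\sigma_i^{(k)}\sigma_i^{(l)},\qquad
p_{kl}=\frac1{K-1}\sum_{\mu=2}^Kz_\mu^{(k)}z_\mu^{(l)} .
\]
Since $Y(-\sigma)=Y(\sigma)$, the signs of $m_1$ and $q_{12}$ need a convention. We restrict $\mv{\cdot}$ to a set containing one configuration of each pair $\pm\sigma$, for instance one with $m_1\ge0$. Any such set is allowed, and it may depend on the disorder. Averages of even functions are not affected.

\begin{Definition}\label{def:RS}
The RS ansatz holds at $(\alpha,\beta)$ if there are constants $m,q,p,p_D$ such that
\[
m_1\to m,\qquad q_{12}\to q,\qquad p_{12}\to p,\qquad p_{11}\to p_D
\]
in probability under $\E\mv{\cdot}$, as $N\to\infty$ with $K-\alpha N$ bounded.
\end{Definition}

We can now state the main result of \cite{ACF}.

\begin{Proposition}\label{prop:main}
Let $\alpha,\beta>0$ and assume the RS ansatz at $(\alpha,\beta)$. Then $\Delta:=1-\lambda(1-q^2)$ is positive, and for any sequence with $K/N\to\alpha$ the pressure $A$ exists and equals
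\begin{equation}\label{A}
\begin{split}
A^{RS}={}&\ln2-\alpha\lambda\,pq(1-q)-\frac\alpha2\ln\Delta+\frac{\alpha\lambda q^2}{2\Delta}-\frac32bm^4\\
&+\int Dx\,\ln\cosh\big(\sqrt{2\alpha\lambda pq}\;x+2bm^3\big).
\end{split}
\end{equation}
\end{Proposition}

\subsection{The Cavity Route}\label{sec:cavity}

Throughout, $N$ is large, $\alpha/2\le K/N\le2\alpha$, and $C$ denotes constants independent of $N$ and $K$. The first lemma controls the hidden layer and does not use the ansatz.

\begin{Lemma}\label{lem:mom}
For each $s>0$, $\E\mv{e^{s|z|^2/N}}$ is bounded. So is $\E\mv{Y_K^4}$.
\end{Lemma}

\begin{proof}
Under $\mv{\cdot}$ we have $z=Y(\sigma)+\gamma$, with $\gamma$ an independent standard Gaussian vector. For fixed $\sigma$ and $\xi^1$, the coordinates of $Y(\sigma)+\gamma$ are independent Gaussians with variances at most $1+\lambda$, and their squared means sum to at most $bN$. Hence, for $\delta=1/(4+4\lambda)$,
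\[
\E\mv{e^{\delta|z|^2}}\le\sum_\sigma\E\,e^{\delta|Y(\sigma)+\gamma|^2}\le2^{N+K/2}e^{2\delta bN}\le e^{CN}.
\]
Jensen's inequality for the power $s/(\delta N)$ gives the first claim. The law of $(z_2,\dots,z_K)$ under $\E\mv{\cdot}$ is rotation invariant, because that of $(J^2,\dots,J^K)$ is. So $\E\mv{Y_K^4}\le\E\mv{z_K^4}\le3\,\E\mv{p_{11}^2}\le C$.
\end{proof}

The second lemma evaluates the Boltzmann average of a function of a new Gaussian field.

\begin{Lemma}\label{lem:cavity}
Let $h(\sigma,z)$ be a Gaussian field independent of the disorder in $\mv{\cdot}$. Suppose that its mean and variance at one replica, and its covariance between two replicas, converge in probability to constants $a$, $c_D$ and $c$. If $f:\mathbb R\to\mathbb R^d$ is continuous and $\E\mv{|f(h)|^2}$ is bounded, then
\begin{equation}\label{cav}
\mv{f(h)}\longrightarrow\int Dy\,f\big(a+\sqrt c\,x+\sqrt{c_D-c}\;y\big)\quad\text{in law},\qquad x\sim\mathcal N(0,1).
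\end{equation}
If moreover $f$ is a positive function and $\E\mv{1/f(h)}$ is bounded, the expected logarithms converge too.
\end{Lemma}

\begin{proof}
Given $n$ replicas, the values $h^{(1)},\dots,h^{(n)}$ form a Gaussian vector whose mean and covariance converge. As $n$ is arbitrary, $0\le c\le c_D$. So this vector converges in law to $(a+\sqrt c\,x+\sqrt{c_D-c}\,y_k)_{k\le n}$, with $x,y_1,\dots,y_n$ independent standard Gaussians, and the sample mean $\frac1n\sum_kf(h^{(k)})$ converges in law accordingly. The sample mean and its limit are within $C/\sqrt n$ in $L^2$ of the two sides of \eqref{cav}, uniformly in $N$ (for the limit, Fatou's lemma bounds the second moment). Letting $n\to\infty$ proves \eqref{cav}. The logarithms are uniformly integrable because $e^{|\ln\mv f|}\le\mv f+\mv{1/f}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Changing the signs of spins and couplings, we may take $\xi^1_i=1$ for all $i$.

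\emph{Step 1: one more pattern.} We have $Z_{N,K+1}=Z_{N,K}\mv{e^{h^2/2}}$, where $h=Y_{K+1}$ is centred with covariance $\lambda q_{kl}^2$. Let $f_L(h)=e^{\min(h^2,L)/2}$. By Jensen's inequality and Lemma \ref{lem:mom},
\begin{equation}\label{trunc}
0\le F_{N,K+1}-F_{N,K}-\E\ln\mv{f_L(h)}=-\E\ln\mv{e^{-(h^2-L)_+/2}}_{N,K+1}\le\frac{\E\mv{h^4}_{N,K+1}}L\le\frac CL .
\end{equation}
Taking $L=1$ shows that the increments $F_{N,K+1}-F_{N,K}$ are bounded, with or without the ansatz. Now apply Lemma \ref{lem:cavity} to $f_L$ and let $L\to\infty$. By monotone convergence,
\begin{equation}\label{psi}
F_{N,K+1}-F_{N,K}\to\psi:=\int Dx\,\ln\int Dy\;e^{\frac\lambda2(qx+\sqrt{1-q^2}\,y)^2}=-\frac12\ln\Delta+\frac{\lambda q^2}{2\Delta}.
\end{equation}
Here $\Delta>0$, since otherwise the inner integral would be infinite.

\emph{Step 2: one more neuron.} The exponent $z\cdot Y$ equals $\sum_{i,j\le N}T_{ij}\sigma_i\sigma_j$, where
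\begin{equation}\label{T}
T_{ij}=\frac uN+\frac{\sqrt\lambda}N\sum_{\mu\ge2}J^\mu_{ij}z_\mu,\qquad
u=\sqrt{\frac bN}\,z_1,\qquad r_{kl}=\frac\lambda N\sum_{\mu\ge2}z^{(k)}_\mu z^{(l)}_\mu .
\end{equation}
The $T_{ij}$ are independent Gaussian fields in $z$, with mean $u/N$ and covariance $r_{kl}/N$. Since $z_1=Y_1+\gamma_1$, the ansatz gives, under both $\E\mv{\cdot}_{N,K}$ and $\E\mv{\cdot}_{N+1,K}$,
\begin{equation}\label{limits}
u\to\bar u=bm^2,\qquad r_{12}\to r=\alpha\lambda p,\qquad r_{11}\to r_D=\alpha\lambda p_D .
\end{equation}
Add a neuron $\sigma_{N+1}$ with couplings $T_{i,N+1},T_{N+1,i}$ ($i\le N$) given by the same formula, and call the new partition function $Z'$. Summing over $\sigma_{N+1}$,
\begin{equation}\label{first}
Z'=Z_{N,K}\mv{2\cosh h}_{N,K},\qquad h=\sum_{i\le N}(T_{i,N+1}+T_{N+1,i})\sigma_i ,
\end{equation}
where $h$ has mean $2um_1$ and covariance $2q_{kl}r_{kl}$.

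On the other hand, the couplings of $Z_{N+1,K}$ are normalized by $N+1$. They have smaller variance than those of $Z'$, and so does the sum of the diagonal ones, since $1/(N+1)<1/N$. The exponent of $Z'$ is therefore, in law, that of $Z_{N+1,K}$ plus an independent Gaussian field $h'$:
\begin{equation}\label{second}
Z'\overset{\text{law}}=Z_{N+1,K}\mv{e^{h'}}_{N+1,K}.
\end{equation}
By subtraction, with $m_1$ and $q_{kl}$ now referring to $N+1$ neurons, $h'$ has
\begin{align*}
\text{mean}\quad&\tfrac uN\big[(N+1)^2m_1^2-1\big]-u\sqrt{N(N+1)}\,m_1^2=u\big[\tfrac32m_1^2+O(\tfrac1N)\big],\\
\text{covariance}\quad&\tfrac{r_{kl}}N\big[(N+1)^2q_{kl}^2-1\big]-Nr_{kl}\,q_{kl}^2=r_{kl}\big[2q_{kl}^2+O(\tfrac1N)\big].
\end{align*}
The means and variances of $h$ and $h'$ are $O(1+|z|^2/N)$, so by Lemma \ref{lem:mom} each of their exponential moments is bounded. Lemma \ref{lem:cavity}, applied to \eqref{first} and \eqref{second}, gives
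\begin{align*}
\E\ln Z'-F_{N,K}&\to\int Dx\,\ln2\cosh\big(\sqrt{2qr}\,x+2\bar um\big)+r_D-qr,\\
\E\ln Z'-F_{N+1,K}&\to\tfrac32\bar um^2+r_D-q^2r .
\end{align*}
Their difference is
\begin{equation}\label{phi}
F_{N+1,K}-F_{N,K}\to\phi:=\int Dx\,\ln2\cosh\big(\sqrt{2qr}\,x+2\bar um\big)-\tfrac32\bar um^2-rq(1-q).
\end{equation}

\emph{Step 3: summation.} Summing \eqref{psi} and \eqref{phi} along the staircase $K=\lceil\alpha N\rceil$ gives $F_{N,K}/N\to\phi+\alpha\psi$, which is \eqref{A}. Any other sequence with $K/N\to\alpha$ differs from this one by $o(N)$ patterns, each of which changes $F_{N,K}$ by a bounded amount.
\end{proof}

\subsection{Phase Diagram}\label{sec:phase}

The phase diagram of \cite{ACF} is drawn from the stationarity conditions of \eqref{A}. These conditions also follow from the ansatz.

\begin{Proposition}\label{prop:sc}
Under the RS ansatz, with $\bar u$ and $r$ as in \eqref{limits},
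\begin{equation}\label{sc}
m=\int Dx\,\tanh\Theta,\qquad q=\int Dx\,\tanh^2\Theta,\qquad p=\frac{\lambda q^2}{\Delta^2},\qquad\Theta=\sqrt{2qr}\,x+2\bar um .
\end{equation}
\end{Proposition}

\begin{proof}
Let $\mv{\cdot}'$ be the Boltzmann average of $Z'$. By \eqref{second}, the density of two of its replicas with respect to $\E\mv{\cdot}_{N+1,K}$ has second moment at most $\E[\mv{e^{2h'}}^2\mv{e^{-h'}}^4]\le C$. Hence $\E\mv{m_1^2}'\to m^2$ and $\E\mv{q_{12}^2}'\to q^2$. Diagonal couplings do not involve $\sigma$, so the $N+1$ neurons of $Z'$ are exchangeable, and \eqref{first} gives
\begin{align*}
\E\mv{m_1^2}'&=\E\mv{m_1\sigma_{N+1}}'=\E\frac{\mv{m_1\sinh h}}{\mv{\cosh h}}+O(\tfrac1N),\\
\E\mv{q_{12}^2}'&=\E\mv{q_{12}\sigma^{(1)}_{N+1}\sigma^{(2)}_{N+1}}'=\E\frac{\mv{q_{12}\sinh h^{(1)}\sinh h^{(2)}}}{\mv{\cosh h}^2}+O(\tfrac1N).
\end{align*}
The denominators are at least $1$, so by the Cauchy--Schwarz inequality we may replace $m_1,q_{12}$ by $m,q$ on the right. By Lemma \ref{lem:cavity} with $f=(\sinh,\cosh)$, the bounded ratio $\mv{\sinh h}/\mv{\cosh h}$ converges in law to $\tanh\Theta$. We obtain the first two equations, multiplied by $m$ and $q$ respectively. If $m=0$, the first holds by parity. If $q=0$, then $m=0$ because $\mv{q_{12}}\ge\mv{m_1}^2$, and the second holds because $\Theta=0$.

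Next let $\mu\ge2$ and let $Q$ be a polynomial in $z^{(1)},\dots,z^{(n)}$. Gaussian integration by parts, first in $z^{(1)}_\mu$ and then in $J^\mu$, gives
\begin{equation}\label{ibp}
\E\mv{z_\mu^{(1)}Q}=\E\Big\langle\frac{\partial Q}{\partial z^{(1)}_\mu}\Big\rangle+\lambda\,\E\Big\langle Q\Big(\sum_{k=1}^nq_{1k}^2z_\mu^{(k)}-n\,q_{1,n+1}^2z_\mu^{(n+1)}\Big)\Big\rangle .
\end{equation}
Take $Q=z^{(1)}_\mu$ and $Q=z^{(2)}_\mu$, average over $\mu$, and pass to the limit using Lemma \ref{lem:mom}:
\[
p_D=1+\lambda(p_D-q^2p),\qquad p=\lambda(p+q^2p_D-2q^2p).
\]
The difference of these equations is $\Delta(p_D-p)=1$, and the second reads $\Delta p=\lambda q^2(p_D-p)$.
\end{proof}

\subsection{Noise on the Retrieved Pattern}\label{sec:noisy}

In \cite{ACF}, $g_1$ is discarded because it is of order one at fixed $\sigma$. However, the square in \eqref{squares} contains the cross term $bm_1^2\sqrt K\,g_1$, a Sherrington--Kirkpatrick Hamiltonian whose inverse temperature is of order one when $m_1\ne0$. The signal-to-noise estimates of Agliari and De Marzo \cite{AdM} already show that this term is comparable to the signal. We therefore define $\tilde Z_{N,K}$ by \eqref{Z} with
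\[
Y_1=\sqrt{bN}\,m_1^2+\sqrt\lambda\,g_1 .
\]

\begin{Proposition}\label{prop:noisy}
Assume the RS ansatz for $\tilde Z_{N,K}$. Then $\Delta>0$, the pressure equals $\phi+\alpha\psi$ as given by \eqref{psi} and \eqref{phi}, and \eqref{sc} holds, now with
\begin{equation}\label{limits2}
\bar u=\frac{bm^2}\Delta,\qquad r=\alpha(\lambda p+\bar u^2).
\end{equation}
In particular, the pressure is still \eqref{A} when $m=0$.
\end{Proposition}

\begin{proof}
The two lemmas and Step 1 are unchanged. In \eqref{T} the sums now include $\mu=1$, which adds $\alpha u^{(1)}u^{(2)}$ to $r_{12}$ and $\alpha u^2$ to $r_{11}$. Steps 2 and 3 and the proof of Proposition \ref{prop:sc} use only that $u,r_{12},r_{11}$ converge to constants. It thus suffices to show that $u\to bm^2/\Delta$.

Identity \eqref{ibp} now holds for $\mu=1$, with $z^{(1)}_1-\sqrt{bN}\,m_1(\sigma^{(1)})^2$ in place of $z^{(1)}_\mu$ on the left. Multiply it by $\sqrt{b/N}$ and take $Q=1,u^{(1)},u^{(2)}$. With $\ell=\E\mv u$, $v=\E\mv{u^2}$ and $w=\E[\mv u^2]$, we get, up to $o(1)$,
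\[
\Delta\ell=bm^2,\qquad v=bm^2\ell+\lambda(v-q^2w),\qquad w=bm^2\ell+\lambda(w+q^2v-2q^2w).
\]
The last two equations give $\Delta(v-w)\to0$. The second then gives $\Delta v=bm^2\ell+o(1)=\Delta\ell^2+o(1)$. So the mean of $u$ tends to $bm^2/\Delta$ and its variance tends to zero.
\end{proof}

\section{Conclusions}

The RS pressure of the MDAM splits as $\phi+\alpha\psi$. The terms containing $\Delta$ in \eqref{A} are the gain from new patterns, and the others are the gain from a new neuron. The only input is the concentration of the order parameters of the network itself. It also yields the existence of the limit, the inequality $\Delta>0$ and the self-consistency equations.
\newline
When every pattern is noisy, \eqref{limits} must be replaced by \eqref{limits2}, which lowers the critical load (Appendix \ref{app:zero}). The qualitative conclusion of \cite{ACF} stands: the network retrieves in a noise of order $\sqrt N$ on a non-empty region of the $(\alpha,\beta)$ plane. Appendix \ref{app:snr} proves this with no ansatz.

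\appendix

\section{The discarded terms: details}\label{app:red}

Nothing in this Appendix uses the ansatz. Let $G=\max_\sigma(\sum_\mu g_\mu^2)^{1/2}$. For fixed $\sigma$ the vector $(g_\mu)$ is standard Gaussian, so its norm exceeds $\sqrt K+s$ with probability at most $e^{-s^2/2}$. A union bound gives
\begin{equation}\label{G}
\mathbb P\big(G>\sqrt K+\sqrt{2N\ln2}+s\big)\le e^{-s^2/2},\qquad s\ge0 .
\end{equation}

\subsection{The signal of the other patterns}

Let $S=\{\sigma:|m_\mu|\le N^{-1/3}\text{ for all }\mu\ge2\}$. These configurations retrieve no pattern other than $\xi^1$.

\begin{Proposition}
We have $\E\ln\big(1+\sum_{\sigma\in S}e^{-\beta H}\big)=\E\ln\tilde Z_{N,K}+o(N)$. If $J^1$ is set to zero in \eqref{H}, the same holds with $Z_{N,K}$. (The added $1$ covers the case of empty $S$.)
\end{Proposition}

\begin{proof}
By \eqref{squares}, $-\beta H=|\hat Y|^2/2$ for a vector $\hat Y$ that satisfies $|\hat Y-Y|\le\sqrt{bK}\,N^{-1/6}+o(1)\,G$ on $S$. Also $|Y|\le\sqrt{bN}+\sqrt\lambda\,G$. By \eqref{G}, replacing $\hat Y$ with $Y$ costs $o(N)$, and it turns the sum into $\tilde Z_{N,K}\mv{1_S}$. This Boltzmann average does not involve $\xi^2,\dots,\xi^K$, so Hoeffding's inequality gives $\E\mv{1_{S^c}}\le2Ke^{-N^{1/3}/2}$. Thus $\mv{1_S}\ge\frac12$ with probability tending to one, and then $\ln(1+\tilde Z_{N,K}\mv{1_S})$ is within $\ln2$ of $\ln\tilde Z_{N,K}$. Both logarithms always lie in $[0,C(N+G^2)]$, so the remaining event contributes $o(N)$. The case $J^1=0$ is identical.
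\end{proof}

\subsection{The noise of the retrieved pattern}

\begin{Proposition}
Fix $b>2\ln2$. For all small $\alpha>0$, the lower limits of $\frac1N\E\ln\sum_\sigma e^{-\beta H}$ and of $\frac1N\E\ln\tilde Z_{N,K}$ are strictly larger than the value of \eqref{A} at every solution of \eqref{sc} with $\bar u=bm^2$, $r=\alpha\lambda p$.
\end{Proposition}

\begin{proof}
Let $m_0$ maximize $\Phi(m)=\ln2\cosh(2bm^3)-\frac32bm^4$ on $[0,1]$. Since $\Phi(1)>b/2>\Phi(0)$, we have $m_0>0$. At any solution, $\Delta=1+O(\alpha)$ and $p=O(\alpha)$, so $A^{RS}\le\Phi(m_0)+O(\alpha^2)$.

For the lower bound take $\xi^1_i=1$, keep only $\mu=1$ in \eqref{squares}, and use $X^2\ge2cX-c^2$ twice:
\[
-\beta H\ge2bm_0^3Nm_1-\tfrac32bNm_0^4+bm_0^2\sqrt K\,g_1 .
\]
Hence $\ln\sum_\sigma e^{-\beta H}\ge N\Phi(m_0)+\ln\omega(e^{bm_0^2\sqrt Kg_1})$, where $\omega$ averages over independent spins of mean $\tau=\tanh(2bm_0^3)\in(0,1)$. Split the neurons into two halves. By Jensen's inequality, the expectation of the last term does not increase if we delete the couplings inside each half and then replace the spins of the first half by $\tau$. Each remaining spin feels a centred Gaussian field with limiting variance $s^2=\alpha b^2m_0^4\tau^2$. The lower limit is therefore at least
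\[
\Phi(m_0)+\frac12\int Dx\,\ln(\cosh sx+\tau\sinh sx)=\Phi(m_0)+\frac\alpha4\,b^2m_0^4\tau^2(1-\tau^2)+O(\alpha^2).
\]
The same argument applies to $\tilde Z_{N,K}$, with $\sqrt{\alpha N}$ in place of $\sqrt K$.
\end{proof}

\section{Zero-temperature critical capacity analysis}\label{app:zero}

Fix $\alpha$ and consider solutions of \eqref{sc} with $\Delta>0$, along which $\beta\to\infty$ and $m$ has a positive limit. Write $\Theta=s(x+\sqrt2\,t)$ with $s=\sqrt{2qr}$. In the cases \eqref{limits} and \eqref{limits2} respectively,
\[
t=\frac{m^3\Delta}{(\alpha q)^{3/2}}\qquad\text{and}\qquad t=\frac{m^3}{\sqrt{\alpha q\,(m^4+\alpha^2q^2)}} .
\]
Since $q\ge m^2$ and $\Delta\le1$, we have $s\to\infty$ while $t$ stays bounded. Along a subsequence on which $t$ converges, dominated convergence gives $m\to\erf t$ and
\[
s(1-q)=\int\frac{d\theta}{\sqrt{2\pi}}\,\frac{e^{-(\theta/s-\sqrt2t)^2/2}}{\cosh^2\theta}\to\sqrt{\frac2\pi}\,e^{-t^2},
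\]
so $q\to1$. In the first case we also have $\Delta^{-1}-1=s(1-q^2)/\sqrt{2\alpha q^3}\to2e^{-t^2}/\sqrt{\pi\alpha}$. The limit $t>0$ thus solves, respectively,
\begin{equation}
t=\frac{\erf^3t}{\alpha^{3/2}}-\frac{2t\,e^{-t^2}}{\sqrt{\pi\alpha}}\qquad\text{and}\qquad\alpha\,(\alpha^2+\erf^4t)=\frac{\erf^6t}{t^2}.
\end{equation}
The first is the equation of \cite{ACF}, which has a positive root up to $\alpha_c\simeq0.65$. The second has one up to $\alpha_c\simeq0.49$, reached near $t=0.9$. These two values are numerical. They mark where retrieval solutions of the RS equations disappear, and do not assert that the ansatz holds there.

\section{Signal-to-noise analysis}\label{app:snr}

\begin{Proposition}
Let $0<\rho<1$ and suppose that
\begin{equation}\label{region}
R^2<1-\frac{2\ln2}b,\qquad\text{where }R=\rho(1+\sqrt\alpha)+\alpha+\sqrt{2\alpha\ln2}.
\end{equation}
This holds for all small $\alpha$ and large $\beta$. Then, for the full cost function \eqref{H}, the Boltzmann probability that $|m_\mu|>\rho$ for some $\mu$ tends to one in probability.
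\end{Proposition}

\begin{proof}
The operator norm of a $K\times N$ matrix of independent symmetric signs, divided by $\sqrt N$, converges in probability to $1+\sqrt\alpha$ \cite{YBK}. With probability tending to one, we therefore have $\sum_\mu m_\mu^2\le(1+\sqrt\alpha)^2+o(1)$ for all $\sigma$. If every $|m_\mu|\le\rho$, the signal $(\sum_\mu m_\mu^4)^{1/2}$ is then at most $\rho(1+\sqrt\alpha)+o(1)$. By \eqref{G}, the noise $\sqrt K\,G/N$ is at most $\alpha+\sqrt{2\alpha\ln2}+o(1)$. By the triangle inequality in \eqref{squares}, these configurations have total weight at most $2^Ne^{bN(R^2+o(1))/2}$. The single configuration $\xi^1$ has weight at least $e^{bN(1-o(1))/2}$, because $g_1(\xi^1)$ is a standard Gaussian. By \eqref{region}, the ratio tends to zero.
\end{proof}

\end{document}
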